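# How Many QAM Symbols Does a Blind ISAC Receiver Need to Find the Angle of Departure?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lifted receivers for integrated sensing and communication (ISAC) return one unknown coefficient vector per target. We determine how long these vectors must be to reveal the angle of departure (AoD). We consider a large uniform array of $N$ transmit antennas sending independent, uncoded, square QAM symbols to a fixed number of targets, whose AoDs are uniform over a sector. The gains are unknown and of comparable size, and the delays, Doppler shifts and angles of arrival are given. Locating the AoD within a beamwidth takes $\Theta(N^{10})$ symbols per antenna with one target and $\Theta(N^6)$ with two or more, whereas $O(\log N)$ known symbols suffice. We find the optimal order at every accuracy from a small constant down to $N^{-10}$ and attain it with a linear-time estimator. These orders hold at every noise level between $1$ and $\exp(-N/\log^5N)$. This range is optimal up to logarithmic factors in the exponent: below the level $\exp(-N\log^5N)$, an exhaustive search needs only $\lceil N\log^5N\rceil$ symbols.

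*Index Terms*—Integrated sensing and communication, blind estimation, angle of departure, cumulants, sample complexity.

## I. Introduction

A bistatic ISAC receiver observes echoes of a waveform that it did not generate. Without pilots or a direct link, it must learn the scene from unknown data. Delay, Doppler shift and angle of arrival (AoA) change a waveform in ways that a known subspace code can expose. The AoD only changes the weights with which the unknown antenna streams are added.

For known waveforms, Heckel [2] proved off-the-grid recovery of angle, delay and Doppler by atomic norm minimization. Chi [3] treated an unknown waveform in a known subspace by lifting, and Suliman and Dai [4] treated unknown waveforms under delay-Doppler shifts. Valiulahi, Masouros and Petropulu [1] proposed lifted atomic norm minimization (LANM) for a MIMO ISAC receiver with QAM data, and included the AoD among its unknowns. Later work gives Cramér–Rao bounds under partial symbol knowledge or Gaussian signaling [5], [6], and blind estimators based on asymmetric constellations [7]. To our knowledge, the number of unknown QAM symbols needed for the AoD has not been determined.

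The question does not arise in equation (1) of [1] as written. There every transmit antenna sends the same waveform, so the AoD enters through a scalar that the unknown gain absorbs, and it cannot be identified. We therefore give each antenna its own QAM stream and keep the common coding matrix. The echoes retain the form assumed by LANM. If the symbols were circular Gaussian, the law of a single echo would still not depend on its AoD. All the information thus comes from the constellation, and we ask how much there is.

We answer with matching upper and lower bounds, which have three consequences. A larger transmit array makes the AoD harder to find, even at a fixed accuracy. A second target reduces the cost of beamwidth accuracy by a factor of order $N^4$. Finally, reducing the noise changes the cost by at most a constant factor until the noise is almost exponentially small in $N$.

Cumulant estimators are classical in blind synchronization [8] and array processing [9]. The closest statistical work that we know is [10], where an unknown rotation of equally spaced mixing directions is hard to estimate because low-order cumulants do not depend on it. In our problem the spacing itself is unknown, and the sources are discrete.

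The main difficulty is to show that weak noise does not let a receiver exploit this discreteness. Drogin and Hernández [11] proved related local limit theorems at super-polynomially small scales for Diophantine rotations. We need nearly exponential scales and several angles at once, so we prove the required estimate here. As in Konyagin's argument [12] (see also [13]), Dobrowolski's bound [14] reduces the problem to cyclotomic polynomials. We combine it with the canonical filtration of a lattice [15] and the reverse Minkowski theorem [16].

We use the following notation. Write $e(x)=e^{i2\pi x}$, and let $\|x\|_{\mathbb T}$ be the distance from $x$ to $\mathbb Z$. The Dirichlet kernel is $D_N(x)=\sin(\pi Nx)/\sin(\pi x)$, and $\Phi_q$ is the $q$-th cyclotomic polynomial. Logarithms are natural. Positive constants $c,C$ and implied constants depend only on the number of targets and the constellation. The number $N$ is always sufficiently large in terms of these.

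## II. System Model and Problem Formulation

Index the transmit antennas by $\mathcal S=\{-\frac{N-1}2,\dots,\frac{N-1}2\}$ and put $\mathbf b(\theta)=N^{-1/2}[e(s\theta)]_{s\in\mathcal S}$. The matrix $\mathbf H=[\xi_{t,s}]\in\mathbb C^{T\times N}$ holds $T$ symbols per antenna, and $\mathbf D$ is the known coding matrix. With $K$ targets, the receiver observes

$$
\mathbf Y=\sum_{k=1}^K\alpha_k\,\boldsymbol\Pi(\tau_k,v_k)\,\mathbf D\mathbf H\mathbf b(\theta_k)\,\mathbf a(\phi_k)^{\mathsf T}+\sigma_0\mathbf W. \tag{1}
$$

Here $\boldsymbol\Pi$ is the delay-Doppler shift, $\mathbf a$ is the receive steering vector, and $\mathbf W$ is standard circular additive white Gaussian noise (AWGN). The lifted vector of target $k$ is $\alpha_k\mathbf H\mathbf b(\theta_k)$. As in [1], no geometric relation ties $\theta_k$ to the other parameters.

We study the noisy lifted vectors

$$
g_{k,t}=\frac{\alpha_k}{\sqrt N}\sum_{s\in\mathcal S}\xi_{t,s}\,e(s\theta_k)+\sigma w_{k,t},\qquad 1\le k\le K,\quad 1\le t\le T, \tag{2}
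$$

where the $w_{k,t}$ are independent standard circular Gaussian variables.

To relate the two models, fix the delays, Doppler shifts and AoAs. Let $\mathcal A$ be the linear map from the lifted vectors to the noiseless part of (1).

- If $\sigma_0\ge\sigma\|\mathcal A\|$, we can simulate (1) from (2) by applying $\mathcal A$ and adding independent Gaussian noise. Lower bounds for (2) then hold for every receiver of (1), whatever the coding matrix and receive array.
- If $\mathcal A$ is known and injective, and $\sigma_0\le\sigma s_{\min}(\mathcal A)$, we can simulate (2) from (1) by least squares followed by added noise. This is the final least-squares step of [1]. Our upper bounds transfer under these conditions.

The problem is to estimate $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$ from (2).

## III. Conditions of Solvability of the Blind AoD Problem

The main theorem requires three assumptions.

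**Assumption 1.** The symbols are independent and uniform on the square constellation $\{a+ib:a,b\in\{\pm1,\pm3,\dots,\pm(m-1)\}\}$, where $m$ is even. Both $m$ and $K$ are fixed.

**Assumption 2.** The gains are unknown and satisfy $1\le|\alpha_k|\le2$. The receiver knows $N,K,m$ and $\sigma$.

**Assumption 3.** The AoDs are independent and uniform on $[0,1/8]$, independently of the symbols and noise.

Some restriction on the sector is necessary. With one target, replacing $\theta$ by $-\theta$ reverses the antenna order. Replacing it by $\theta+1/4$ rotates the symbols by powers of $i$ and changes the phase of the gain. Neither change can be detected, and $[0,1/8]$ is a fundamental domain for these symmetries.

Let $T^\star(\epsilon,\sigma)$ be the least $T$ for which some estimator satisfies

$$
\mathbb P\{\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_\infty\le\epsilon\}\ge0.99
$$

for every choice of gains allowed by Assumption 2. Set

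$$
\nu=8\quad\text{if }K=1,\qquad\qquad \nu=4\quad\text{if }K\ge2.
$$

**Theorem 1.** *Under Assumptions 1–3, let $N$ be sufficiently large, let $N^{-10}\le\epsilon\le1/(1000K)$, and suppose that*

$$
\exp(-N/\log^5N)\le\sigma\le1. \tag{3}
$$

*Then*

$$
T^\star(\epsilon,\sigma)=\Theta\Big(N^\nu\min\{\epsilon^{-2},N^2\}+N^2\epsilon^{-2}\Big), \tag{4}
$$

*with constants depending only on $K$ and $m$.*

Appendix A contains the proof. Within the stated range of $\epsilon$, formula (4) has three regimes.

| Targets | Coarse: $\epsilon\ge N^{-1}$ | Plateau | Below the plateau |
|---|---|---|---|
| $K=1$ | $N^8/\epsilon^2$ | $N^{10}$ for $N^{-4}\le\epsilon\le N^{-1}$ | $N^2/\epsilon^2$ |
| $K\ge2$ | $N^4/\epsilon^2$ | $N^6$ for $N^{-2}\le\epsilon\le N^{-1}$ | $N^2/\epsilon^2$ |

For comparison, suppose that $\mathbf H$ is known. The correlation $T^{-1}\sum_tg_{k,t}\overline{[\mathbf H\mathbf b(\theta')]_t}$ has mean $\alpha_k\mathbb E|\xi|^2D_N(\theta_k-\theta')/N$. The ratio $|D_N(x)|/N$ is at least $0.9$ for $|x|\le1/(4N)$, and at most $0.5$ for $1/N\le|x|\le1/2$. The summands are uniformly sub-exponential. Bernstein's inequality on a grid of $O(N)$ angles therefore gives accuracy $1/N$ from $O(\log N)$ symbols.

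## IV. The Cumulant Estimator and Its Optimality

Let $\kappa_{a,b}$ be the joint cumulant of $a$ copies of a symbol $\xi$ and $b$ copies of $\bar\xi$, and put $r=a+b$. By rotational symmetry it vanishes unless $4\mid a-b$. In that case it is twice the $r$-th cumulant of $\operatorname{Re}\xi$, whose moment generating function is $\sinh(mt)/(m\sinh t)$. Hence

$$
\kappa_{a,b}=2^{r+1}\mathrm B_r(m^r-1)/r\ne0,
$$

where $\mathrm B_r$ is a Bernoulli number.

Fix $\boldsymbol\theta$ and drop the index $t$. Independence across antennas gives

$$
\operatorname{cum}(g_{k_1},\dots,g_{k_a},\bar g_{l_1},\dots,\bar g_{l_b})
=\frac{\kappa_{a,b}}{N^{r/2}}\prod_j\alpha_{k_j}\prod_j\bar\alpha_{l_j}\;
D_N\Big(\sum_j\theta_{k_j}-\sum_j\theta_{l_j}\Big), \tag{5}
$$

except that $\sigma^2$ is added to each variance. The variances determine the $|\alpha_k|$. We *normalize* (5) by dividing out $\kappa_{a,b}N^{-r/2}$ and the moduli of the gains.

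**One target.** Since $D_N(2y)/D_N(y)=\cos(\pi Ny)/\cos(\pi y)$, the identity $\sin^2(\pi Ny)+\cos^2(\pi Ny)=1$ yields

$$
\sin^2(\pi y)=\frac{|D_N(y)|^2-|D_N(2y)|^2}{|D_N(y)|^4-|D_N(2y)|^2}. \tag{6}
$$

The normalized cumulants with $(a,b)=(4,0)$ and $(8,0)$ have moduli $|D_N(4\theta)|$ and $|D_N(8\theta)|$. Taking $y=4\theta$ in (6) gives $\theta$.

**Two or more targets.** Cumulants of order four now suffice. Put

$$
\Delta=\theta_1-\theta_2,\qquad x=2\pi(\theta_1+\theta_2),\qquad \beta_k=\alpha_k/|\alpha_k|,\qquad\beta=\beta_1\bar\beta_2.
$$

The normalized cumulants of orders two and four include

$$
A_1=\beta D_N(\Delta),\qquad A_2=\beta^2D_N(2\Delta),\qquad Z_j=\beta_2^4\beta^jD_N(4\theta_2+j\Delta)\quad(j=1,2,3).
$$

Formula (6) gives $|\Delta|$. Next, start from

$$
\sin N(x+\pi\Delta)+\sin N(x-\pi\Delta)=2\cos(\pi N\Delta)\sin Nx.
$$

Express the three sines through Dirichlet kernels and divide by $\sin x\cos\pi\Delta$. Since $\beta^2=A_1/\bar A_1$, we obtain

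$$
\tan(\pi\Delta)\cot x=\operatorname{Re}\frac{2(A_2/A_1)Z_2-Z_3-(A_1/\bar A_1)Z_1}{Z_3-(A_1/\bar A_1)Z_1}. \tag{7}
$$

Almost surely $0<x<\pi/2$, so (7) determines both the sign of $\Delta$ and $x$. For $K>2$, pair each target with any other.

The *first stage* of our estimator inserts sample cumulants into (6) and (7). The *second stage* searches within distance $c_1/N$ of each first estimate, for a small constant $c_1$. It returns the angle at which $|D_N(4\theta)|$ is closest to its estimate from the $(4,0)$ sample cumulant.

**Proposition 1.** *Let Assumptions 1–3 hold, with $N$ sufficiently large and $0\le\sigma\le1$. If $T\ge CN^\nu$, the first stage has error at most $CN^{\nu/2}/\sqrt T$. If $T\ge CN^{\nu+2}$, the second stage has error at most $CN/\sqrt T$. Each statement holds with probability at least $0.99$.*

This is proved in Appendix B. To show that no estimator does better, we exclude angles with exceptional arithmetic properties. For $0<\gamma<1$, call $\boldsymbol\theta$ *admissible* if

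$$
\begin{aligned}
|\Phi_q(e(\theta_k))|&\ge\gamma^{\deg\Phi_q}&&\text{for all }q\ge1\text{ and all }k,\\
\|\mathbf n^{\mathsf T}\boldsymbol\theta\|_{\mathbb T}&\ge\gamma&&\text{for all }\mathbf n\in\mathbb Z^K\text{ with }0<\|\mathbf n\|_1\le6.
\end{aligned} \tag{8}
$$

We fix $\gamma=\gamma(K)$ so that (8) has probability at least $0.999$. Appendix A shows that this is possible.

**Proposition 2.** *Let Assumption 1 and (3) hold, with $N$ sufficiently large and all $\alpha_k=1$. Let $\boldsymbol\theta,\boldsymbol\theta'$ be admissible, and suppose that their cumulants (5) of order at most $100$ differ by at most $\eta$, where $\eta\ge N^{-14}$. Then the corresponding laws of (2) are at total variation distance at most $C\eta\sqrt T$.*

Appendices C and D prove this proposition.

## V. Recovery Under Exponentially Weak AWGN

The noise range in Theorem 1 cannot be extended much further.

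**Theorem 2.** *Under Assumptions 1–3, if $N$ is sufficiently large and $0\le\sigma\le\exp(-N\log^5N)$, then*

$$
T^\star(e^{-N},\sigma)\le\lceil N\log^5N\rceil.
$$

The receiver, given in Appendix E, searches for an angle and a gain whose finite set of noiseless outputs fits every observation. The two theorems show that (4) breaks down when $\log(1/\sigma)$ is between $N/\log^5N$ and $N\log^5N$. We do not locate the transition within this interval.

## VI. Complexity Analysis

Once the lifted vectors are available, the first stage computes a fixed number of sample moments. It takes $O(T)$ arithmetic operations, with no further dependence on $N$. The second stage inverts $K$ scalar functions that are monotone on the success event of Proposition 1, so bisection suffices. The search in Theorem 2 ranges over $\exp(O(N\log^5N))$ candidates and is only an information-theoretic construction.

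## VII. Conclusion

For large arrays with independent uncoded QAM streams, we determined the sample complexity of blind AoD estimation from the lifted vectors. In the noise range (3), beamwidth accuracy costs $\Theta(N^{10})$ symbols per antenna for one target and $\Theta(N^6)$ for any fixed larger number. A system that needs the AoD sooner at these noise levels must supply further information, such as pilots, coding or geometric constraints. The exact noise threshold, and efficient recovery just beyond it, remain open.

## Appendix A: Proof of Theorem 1

For the upper bound, apply the first part of Proposition 1 when $\epsilon\ge1/N$ and the second part otherwise. We now prove the lower bound.

### A. Reduction to pairs of angles

We first justify the choice of $\gamma$. By Möbius inversion, $\log|\Phi_q(e(\theta))|$ is a signed sum of functions $\log|e(d\theta)-1|$ over divisors $d$ of $q$. These all have the same norm in $L^2[0,1]$. There are $O(q^{1/10})$ divisors, and $\deg\Phi_q\ge cq^{9/10}$.

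By Chebyshev's inequality, the first condition in (8) fails for a given $q$ with probability at most $Cq^{-8/5}/\log^2(1/\gamma)$. The second fails with probability $O(\gamma)$. The sum of these bounds tends to zero with $\gamma$.

Set all gains to one. Suppose that a measure on pairs $(\boldsymbol\theta,\boldsymbol\theta')$ has the following properties.

1. Its mass is at least $1/14$, and both marginals are dominated by the prior.
2. Every pair satisfies $\|\boldsymbol\theta-\boldsymbol\theta'\|_\infty>2\epsilon$.
3. For admissible pairs, the cumulants of order at most $100$ differ by $O(\eta)$, where $\eta\ge N^{-14}$.

Then

$$
T^\star(\epsilon,\sigma)\ge c\eta^{-2}. \tag{9}
$$

Indeed, for $T\le c\eta^{-2}$, Proposition 2 bounds the total variation distance of an admissible pair by $1/2$. The two success events are disjoint, so the two error probabilities sum to at least $1/2$. Admissible pairs have mass at least $1/14-0.002>1/16$. The average error probability is therefore at least $1/64>0.01$.

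### B. A common shift

Pair $\boldsymbol\theta$ with $\boldsymbol\theta+\delta\mathbf 1$, where $2\epsilon<\delta\le3\epsilon$, whenever both lie in $[0,1/8]^K$. These pairs have prior mass at least $1-24K\epsilon>1/2$. In (5), the argument of $D_N$ moves by $(a-b)\delta$. Only cumulants with $a\ne b$ change, and these have even order $r\ge4$.

Suppose that $\epsilon\ge1/N$. Choose $\delta$ to be a multiple of $1/(2N)$. At order four, the numerator of the Dirichlet kernel is unchanged. Its denominator changes by $O(\epsilon)$ and is bounded away from zero by (8). The cumulant thus changes by $O(\epsilon N^{-2})$. At order six, (8) bounds both cumulants by $O(N^{-3})$. At higher orders, $|D_N|\le N$ gives the same bound. Hence (9) yields

$$
T^\star\ge cN^4/\epsilon^2\qquad(\epsilon\ge1/N). \tag{10}
$$

Suppose that $\epsilon\le1/N$, and take $\delta=3\epsilon$. We have $|D_N'|\le CN$ at distance at least $\gamma/2$ from the integers, and $|D_N'|\le CN^2$ everywhere. Use the first bound at order four and the second at higher orders. Every cumulant changes by $O(\epsilon/N)$. Since $\epsilon/N\ge N^{-11}$,

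$$
T^\star\ge cN^2/\epsilon^2\qquad(\epsilon\le1/N). \tag{11}
$$

### C. One target

Let $K=1$ and $\epsilon\ge1/N$. We now match the fourth cumulants exactly. The variable $u=4\pi\theta$ is uniform on $[0,\pi/2]$. For $y\in[-1,1]$ and an integer $l\in[N/6+1,N/3-1]$, define $u_l(y)\in[\pi/6,\pi/3]$ by

$$
Nu-\arcsin(y\sin u)=\pi l.
$$

The left side has $u$-derivative in $[N-1,N+1]$, and its endpoint values enclose $\pi l$. The solution is therefore unique, and

$$
\partial_yu_l\ge\frac1{2(N+1)},\qquad |Nu_l-\pi l|\le\frac\pi3.
$$

Different values of $l$ give disjoint ranges. The prior consequently dominates the image of the measure that has density $1/(4N)$ in $y$ for each $l$. At $4\pi\theta=u=u_l(y)$,

$$
D_N(4\theta)=(-1)^ly,\qquad D_N(8\theta)=\frac{y\sqrt{1-y^2\sin^2u}}{\cos u}. \tag{12}
$$

Pair $(l,y)$ with $(l+q,y)$, where $q=2\lceil5N\epsilon\rceil$. Then $9\epsilon/4\le\theta'-\theta\le13\epsilon/4$. At least $N/7$ values of $l$ are available, so the pairs have mass at least $1/14$.

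By (5) and (12), cumulants with $|a-b|\le4$ agree. Those with $|a-b|=8$ have order at least eight and differ by $O(\epsilon N^{-4})$. The remaining nonzero cumulants have order at least twelve and size $O(N^{-5})=O(\epsilon N^{-4})$. Thus

$$
T^\star\ge cN^8/\epsilon^2\qquad(K=1,\ \epsilon\ge1/N). \tag{13}
$$

For $\epsilon<1/N$, monotonicity in $\epsilon$ and (10) or (13) give $T^\star\ge cN^{\nu+2}$. Together with (11), this proves (4). ∎

## Appendix B: Proof of Proposition 1

Put $\vartheta_k=\pi N\theta_k\bmod2\pi$. Each kernel used by the estimator has the form

$$
D_N(\mathbf n^{\mathsf T}\boldsymbol\theta)=\frac{\sin(\mathbf n^{\mathsf T}\boldsymbol\vartheta)}{\sin(\pi\mathbf n^{\mathsf T}\boldsymbol\theta)}.
$$

As a function of $(\boldsymbol\theta,\boldsymbol\vartheta)$, this does not depend on $N$. Identities (6) and (7) remain valid when the two vectors are treated as independent variables. As $N\to\infty$, their joint law converges weakly to the uniform law on $[0,1/8]^K\times(\mathbb R/2\pi\mathbb Z)^K$.

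Consider the set on which the $\theta_k$ are distinct interior points, every $\sin8\vartheta_k$ is nonzero, and all denominators used in (6) and (7) are nonzero. It is open. It has full measure because none of these real-analytic functions vanishes identically on an open set. Choose an open subset of probability greater than $0.999$ with compact closure in it. For large $N$, this subset contains $(\boldsymbol\theta,\boldsymbol\vartheta)$ with probability at least $0.998$.

As $(\boldsymbol\theta,\boldsymbol\vartheta)$ ranges over the closure and the gain phases vary, the normalized cumulants range over a fixed compact set. The inversion given by (6) and (7) is smooth near that set. It is therefore Lipschitz on balls of a fixed radius around its points, uniformly in $N$.

Conditionally on $\boldsymbol\theta$, the variables in (2) are uniformly sub-Gaussian. By Chebyshev's inequality, all sample moments of order at most eight have error $O(T^{-1/2})$ with probability at least $0.999$. The same error bound follows for the cumulants and the $|\alpha_k|$. A normalized cumulant of order $r$ then has error $O(N^{r/2}/\sqrt T)$. The first stage uses orders at most $\nu$, which proves the first claim.

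For the second claim, $\sin4\vartheta_k$, $\cos4\vartheta_k$ and $\sin4\pi\theta_k$ are bounded away from zero on the chosen set. For small $c_1$, the function $|D_N(4\theta)|$ is thus monotone within distance $2c_1/N$ of $\theta_k$, with slope at least $cN$ in modulus. If $T\ge CN^{\nu+2}$, the search interval contains $\theta_k$ and lies in this range. The error $O(N^2/\sqrt T)$ in the normalized fourth cumulant gives an angle error $O(N/\sqrt T)$. ∎

## Appendix C: Proof of Proposition 2

We use an Edgeworth expansion. Let $p_{\boldsymbol\theta}$ be the density of one vector $\mathbf g=(g_{1,t},\dots,g_{K,t})$. Its characteristic function is

$$
\chi(\boldsymbol\zeta)=\mathbb E e^{i\operatorname{Re}\boldsymbol\zeta^H\mathbf g}
=e^{-\sigma^2\|\boldsymbol\zeta\|^2/4}\prod_{s\in\mathcal S}\mathbb E e^{i\operatorname{Re}(y_s\xi)/\sqrt N},
\qquad y_s=\sum_k\bar\zeta_ke(s\theta_k). \tag{14}
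$$

**Lemma 1.** *If $\boldsymbol\theta$ is admissible and (3) holds, then*

$$
\int_{\|\boldsymbol\zeta\|\ge\log N}|\chi(\boldsymbol\zeta)|\,d\boldsymbol\zeta\le e^{-c\log^2N}.
$$

The lemma is proved in Appendix D.

Put $\Sigma=\mathbb E|\xi|^2+\sigma^2$. Let $\Psi_{\boldsymbol\theta}$ be the Taylor polynomial of degree $100$ of $\log\chi+\Sigma\|\boldsymbol\zeta\|^2/4$ at zero. Its coefficients are $O(1/N)$. At order two this follows from (5) and (8), and at higher orders from $|D_N|\le N$.

For $\|\boldsymbol\zeta\|\le\log N$, expand the logarithm of each factor in (14). Odd orders vanish, so the total remainder is

$$
O\big(N(\log N/\sqrt N)^{102}\big)=O(N^{-49}).
$$

Also $|\Psi_{\boldsymbol\theta}|\le C(\log N)^{100}/N$ on this ball. With Lemma 1, we obtain

$$
\int\Big|\chi-e^{-\Sigma\|\boldsymbol\zeta\|^2/4}\sum_{j=0}^{50}\frac{\Psi_{\boldsymbol\theta}^j}{j!}\Big|\,d\boldsymbol\zeta=O(N^{-40}).
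$$

Let $\varphi$ be the circular Gaussian density with covariance $\Sigma\mathbf I$. Fourier inversion gives, uniformly on $\mathbb C^K$,

$$
p_{\boldsymbol\theta}=\varphi\,(1+\Upsilon_{\boldsymbol\theta})+O(N^{-40}). \tag{15}
$$

Here $\Upsilon_{\boldsymbol\theta}$ is a polynomial of bounded degree with coefficients $O(1/N)$, and $\int\varphi\Upsilon_{\boldsymbol\theta}=0$ because $\Psi_{\boldsymbol\theta}(0)=0$. Its coefficients depend polynomially on those of $\Psi_{\boldsymbol\theta}$, uniformly in $\sigma$. The coefficients of $\Upsilon_{\boldsymbol\theta}-\Upsilon_{\boldsymbol\theta'}$ are therefore $O(\eta)$.

The set $\Omega=\{\varphi\ge N^{-30}\}$ is a ball of radius $O(\sqrt{\log N})$. On it, (15) gives $p_{\boldsymbol\theta}\ge\varphi/2$. Integrating (15) over $\Omega$ shows that

$$
\int_{\Omega^c}p_{\boldsymbol\theta}=\int_{\Omega^c}\varphi(1+\Upsilon_{\boldsymbol\theta})+O(N^{-39})=O(N^{-29}),
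$$

and likewise for $\boldsymbol\theta'$. Hence

$$
\int\big(\sqrt{p_{\boldsymbol\theta}}-\sqrt{p_{\boldsymbol\theta'}}\big)^2
\le2\int_\Omega\frac{(p_{\boldsymbol\theta}-p_{\boldsymbol\theta'})^2}{\varphi}+O(N^{-29})\le C\eta^2.
$$

The squared total variation distance for $T$ independent copies is at most $T$ times the left side. ∎

## Appendix D: Proof of Lemma 1

### A. Results used

For $f=a\prod_j(z-\rho_j)$, the Mahler measure is $\mathsf M(f)=|a|\prod_j\max\{1,|\rho_j|\}$. It is multiplicative. By Landau's inequality it is at most the Euclidean norm $\|f\|_2$ of the coefficients.

*Dobrowolski's bound [14].* If $f\in\mathbb Z[z]$ is irreducible, has degree between $1$ and $4N$, and is neither $\pm z$ nor $\pm\Phi_q$, then

$$
\log\mathsf M(f)\ge\mu_N:=c\,(\log\log N/\log N)^3. \tag{16}
$$

*Reverse Minkowski theorem [16].* There is an absolute constant $C_0$ with the following property. If every sublattice of a rank-$n$ Euclidean lattice $\mathcal L$ has covolume at least one in its span, then

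$$
\sum_{\mathbf x\in\mathcal L\setminus\{0\}}e^{-C_0\log^2(2n)\|\mathbf x\|^2}\le\frac12. \tag{17}
$$

### B. A lattice of polynomials

Put $\omega_k=e(\theta_k)$ and

$$
R=e^{N/\log^5N},\qquad \lambda=2K\log(9/\gamma),\qquad B=\lceil e^{2\lambda}(C_0+1)\log^2(2N)\rceil.
$$

Set $n=\lfloor N/B\rfloor$ and $\Lambda=BR^2$. Identify $\mathbb C^K$ with $\mathbb R^{2K}$ and define

$$
\mathbf X_\ell\boldsymbol\zeta=\Big[\operatorname{Re}\sum_k\bar\zeta_k\omega_k^s\Big]_{s=0}^{\ell-1}.
$$

Summing geometric series and using (8) gives $\mathbf X_\ell^{\mathsf T}\mathbf X_\ell=(\ell/2)\mathbf I+O(1)$. In particular,

$$
\tfrac\ell4\mathbf I\preceq\mathbf X_\ell^{\mathsf T}\mathbf X_\ell\preceq\tfrac{3\ell}4\mathbf I\qquad(\ell\ge n/4). \tag{18}
$$

Equip $\mathbb R[z]$ with the quadratic form

$$
Q(p)=\|p\|_2^2+\Lambda\sum_k|p(\omega_k)|^2.
$$

Multiplication by $z$ preserves $Q$. On the space $\mathcal P_\ell$ of rational polynomials of degree less than $\ell$, the Gram matrix is $\mathbf G_\ell=\mathbf I+\Lambda\mathbf X_\ell\mathbf X_\ell^{\mathsf T}$.

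**Lemma 2.** *Every sublattice of $\mathbb Z^n$ has covolume at least one under the form $e^{2\lambda}\mathbf G_n^{-1}$.*

*Proof.* For a finite-dimensional subspace $V\subset\mathbb Q[z]$, let $\operatorname{vol}V$ be the covolume of $V\cap\mathbb Z[z]$ under $Q$, with $\operatorname{vol}\{0\}=1$. Since $Q(p)\ge\|p\|_2^2$, we have $\operatorname{vol}V\ge1$. Define

$$
F(V)=\log\operatorname{vol}V-\lambda\dim V.
$$

Then $F(zV)=F(V)$, and the standard submodularity of covolumes [15] gives

$$
F(V+W)+F(V\cap W)\le F(V)+F(W). \tag{19}
$$

Only finitely many subspaces of $\mathcal P_\ell$ have covolume below a given bound, so $F$ attains its minimum on them. By (19), the sum of two minimizers is a minimizer. Let $V_\ell$ be the largest one, and put $j_\ell=\ell-\dim V_\ell$. We will show that $j_n=0$.

*Step 1: the codimension is small and nonincreasing.* Let $n/2\le\ell\le n$ and $h=K\log(\Lambda n)$. By (18), $\operatorname{vol}\mathcal P_\ell\le e^h$. Comparing $V_\ell$ with $\mathcal P_\ell$ gives

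$$
0\le\log\operatorname{vol}V_\ell\le h-\lambda j_\ell. \tag{20}
$$

Here $h=O(n/\log^3N)=o(n\mu_N)$. Thus $j_\ell=o(n)$ and $V_\ell\ne\{0\}$.

Let $W$ be $V_\ell$ or $zV_\ell$. No subspace of $W$ has smaller $F$ than $W$. Hence (19) gives $F(W+V_{\ell+1})\le F(V_{\ell+1})$, and so $W\subset V_{\ell+1}$. Since $\dim(V_\ell+zV_\ell)>\dim V_\ell$, it follows that $j_{\ell+1}\le j_\ell$.

*Step 2: one minimizer consists of the multiples of a polynomial.* As $j_\ell=o(n)$, there is an $\ell\in[n/2,n-1]$ with $j_{\ell+1}=j_\ell=:j$. Put $r=\ell-j\ge n/4$. Then $\dim(V_\ell+zV_\ell)=r+1$.

For $p\in V_\ell$, each successive requirement $zp\in V_\ell,\dots,z^{r-1}p\in V_\ell$ imposes at most one linear condition. Some nonzero $f$ satisfies them all. Therefore $V_\ell=f\mathcal P_r$ and $\deg f\le j$. Scale $f$ to be a primitive integer polynomial. By Gauss's lemma, $f,zf,\dots,z^{r-1}f$ is a basis of $V_\ell\cap\mathbb Z[z]$.

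*Step 3: this polynomial is constant.* Let $\mathbf J$ be the Gram matrix of this basis under $\|\cdot\|_2^2$. Each Gram–Schmidt vector is $f$ times a monic polynomial, so its norm is at least $\mathsf M(f)$. Hence

$$
\operatorname{vol}V_\ell\ge(\det\mathbf J)^{1/2}\ge\mathsf M(f)^r.
$$

By (20), $\log\mathsf M(f)\le4h/n<\mu_N$. By (16), $f$ is, up to sign, a product of cyclotomic polynomials and a power of $z$. Thus $|f|\le2^j$ on the unit circle, which gives $\mathbf J\preceq4^j\mathbf I$. Also, $|f(\omega_k)|\ge\gamma^j$ by (8).

Let $\mathbf E$ be the real matrix of multiplication by $\operatorname{diag}(f(\omega_k))$. Using (18) and $\det\mathbf J\ge1$, we get

$$
(\operatorname{vol}V_\ell)^2=\det\mathbf J\,\det\big(\mathbf I+\Lambda\mathbf E\mathbf X_r^{\mathsf T}\mathbf J^{-1}\mathbf X_r\mathbf E^{\mathsf T}\big)
\ge\Big(\frac{\Lambda n}{16}(\gamma/2)^{2j}\Big)^{2K}.
$$

On the other hand, (20) bounds the left side by $(\Lambda n(\gamma/9)^{2j})^{2K}$. Hence $(9/2)^{2j}\le16$, which forces $j=0$. By Step 1, $j_n=0$.

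*Step 4: duality.* We have shown that $\mathcal P_n$ minimizes $F$ among its subspaces. Let $W\subset\mathbb Q^n$ have annihilator $W^\perp\subset\mathcal P_n$. By lattice duality, the covolume of $W\cap\mathbb Z^n$ under $\mathbf G_n^{-1}$ is

$$
\operatorname{vol}(W^\perp)/\operatorname{vol}\mathcal P_n\ge e^{-\lambda\dim W}.
$$

Other sublattices spanning $W$ have larger covolume. Rescaling proves the lemma. ∎

### C. The Fourier integral

Because $m$ is even, $\operatorname{Re}\xi$ is the sum of a uniform sign and an independent variable. The factor indexed by $s$ in (14) therefore has modulus at most $|\cos(\operatorname{Re}y_s/\sqrt N)|$. Moreover, $|\cos\pi x|\le e^{-\|x\|_{\mathbb T}^2}$.

Rescale $\boldsymbol\zeta$ by $\pi\sqrt N$, and rotate its coordinates so that $s$ runs from $0$ to $N-1$. Put $\rho=\log N/(\pi\sqrt N)$. Since $\sigma\ge1/R$, the integral in Lemma 1 is at most $(\pi^2N)^KI$, where

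$$
I=\int_{\|\boldsymbol\zeta\|\ge\rho}\exp\big(-\operatorname{dist}(\mathbf X_N\boldsymbol\zeta,\mathbb Z^N)^2-\|\boldsymbol\zeta\|^2/R^2\big)\,d\boldsymbol\zeta.
$$

Keep $B$ consecutive blocks of $n$ coordinates and apply Hölder's inequality with $B$ equal exponents. Shifting a block rotates the coordinates of $\boldsymbol\zeta$, which preserves the domain and the Gaussian weight. The $B$ resulting integrals are thus equal, and

$$
I\le\sum_{\mathbf x\in\mathbb Z^n}\int_{\|\boldsymbol\zeta\|\ge\rho}\exp\big(-B\|\mathbf X_n\boldsymbol\zeta-\mathbf x\|^2-\|\boldsymbol\zeta\|^2/R^2\big)\,d\boldsymbol\zeta.
$$

By (18) and $Bn\ge N/2$, the term $\mathbf x=0$ is at most $e^{-N\rho^2/16}$.

For $\mathbf x\ne0$, extend the integral to the whole space and complete the square. The result is $Z\exp(-B\mathbf x^{\mathsf T}\mathbf G_n^{-1}\mathbf x)$, where $Z\le\int e^{-N\|\boldsymbol\zeta\|^2/8}d\boldsymbol\zeta\le1$.

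Write $\|\mathbf x\|_*^2=e^{2\lambda}\mathbf x^{\mathsf T}\mathbf G_n^{-1}\mathbf x$. Lemma 2 gives $\|\mathbf x\|_*\ge1$ and allows us to apply (17). By the choice of $B$,

$$
\sum_{\mathbf x\ne0}e^{-B\mathbf x^{\mathsf T}\mathbf G_n^{-1}\mathbf x}
\le\sum_{\mathbf x\ne0}e^{-(C_0+1)\log^2(2N)\|\mathbf x\|_*^2}\le e^{-\log^2N}.
$$

The factor $(\pi^2N)^K$ is absorbed by decreasing $c$. ∎

## Appendix E: Proof of Theorem 2

We estimate each angle separately. Put $\Gamma=N\log^5N$, $\delta=e^{-\Gamma/100}$ and $T=\lceil\Gamma\rceil$.

Let $\mathcal F$ be the set of nonzero polynomials in $\mathbb Z[i][z]$ of degree at most $2N$ with coefficients of modulus at most $N^2$. Call $\theta$ *generic* if $|p(e(\theta))|\ge\sqrt\delta$ for every $p\in\mathcal F$.

**Lemma 3.** *All $K$ angles are generic with probability at least $0.998$.*

*Proof.* For $p\in\mathcal F$, let $\bar p$ have the conjugate coefficients. The integer polynomial $p\bar p$ has degree at most $4N$ and Mahler measure at most $N^7$. By (16), it has $o(\log^4N)$ nonconstant irreducible factors other than $z$ and cyclotomic polynomials, counted with multiplicity.

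Let $f$ be such a factor, of degree $d$, and let $\rho$ be its root nearest to $\omega=e(\theta)$. Following Mahler [17], apply Hadamard's inequality to the Vandermonde matrix of the other roots. This gives

$$
1\le|\operatorname{disc}f|^{1/2}\le|f'(\rho)|\,d^{d/2}\,\mathsf M(f)^d.
$$

Every other root $\rho'$ satisfies $|\rho-\rho'|\le2|\omega-\rho'|$. Therefore

$$
|f(\omega)|\ge2^{-d}|f'(\rho)|\,|\omega-\rho|\ge N^{-CN}|\omega-\rho|.
$$

As $p$ ranges over $\mathcal F$, only $N^{O(N)}$ roots occur. With probability $1-o(1)$, every $e(\theta_k)$ is at distance at least $N^{-C'N}$ from all of them, for a suitable constant $C'$. If $\boldsymbol\theta$ is also admissible, the cyclotomic factors contribute at least $\gamma^{4N}$. Since $|\bar p|\le3N^3$ on the unit circle, we conclude that $|p(e(\theta_k))|\ge e^{-o(\Gamma)}\ge\sqrt\delta$. ∎

Fix a generic $\theta$ and put $\omega=e(\theta)$. Let $\mathcal C$ be the set of polynomials $\sum_{s=0}^{N-1}\xi_sz^s$ with QAM coefficients. After absorbing a phase into the gain, (2) becomes

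$$
\sqrt N g_t=\beta P_t(\omega)+\sqrt N\sigma w_t,\qquad1\le|\beta|\le2,
$$

where the $P_t$ are independent and uniform on $\mathcal C$. With probability $1-o(1)$, every noise term is at most $\delta/2$ in modulus.

Choose a $\delta^2$-net, of size $O(\delta^{-6})$, inside the set of pairs $(\theta',\beta')$ with $\theta'\in[0,1/8]$ generic and $1\le|\beta'|\le2$. Write $\omega'=e(\theta')$. The receiver accepts a net point if every $\sqrt Ng_t$ is within $\delta$ of $\{\beta'P'(\omega'):P'\in\mathcal C\}$. It returns the angle of any accepted point. The point nearest to $(\theta,\beta)$ is accepted, since $CN^2\delta^2\le\delta/2$.

For a net point, define

$$
\mathcal E=\{P\in\mathcal C:\ |\beta P(\omega)-\beta'P'(\omega')|\le2\delta\text{ for some }P'\in\mathcal C\}.
$$

Acceptance implies that every $P_t$ lies in $\mathcal E$. The probability that this happens for some net point with $|\mathcal E|\le|\mathcal C|/2$ is $O(\delta^{-6}2^{-T})=o(1)$. It remains to show that $|\mathcal E|>|\mathcal C|/2$ forces $\theta'$ to be close to $\theta$.

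For each $s$, the set $\mathcal C$ splits into pairs $\{P,P+2z^s\}$, and one such pair lies in $\mathcal E$. Subtracting its two approximations and dividing by $2\beta'$ gives

$$
|q_s(\omega')-(\beta/\beta')\omega^s|\le2\delta, \tag{21}
$$

where $q_s\in\mathbb Z[i][z]$ has degree less than $N$ and coefficients of modulus at most $2m$. In particular, $q_s\ne0$.

By (21), the polynomial $q_{s-1}q_{s+1}-q_s^2$ is $O(\delta)$ at $\omega'$. Its coefficients are at most $8m^2N\le N^2$ in modulus. Since $\theta'$ is generic, it vanishes identically for $1\le s\le N-2$.

Write $q_1/q_0=U/V$ in lowest terms in the unique factorization domain $\mathbb Z[i][z]$. Then $q_{N-1}V^{N-1}=q_0U^{N-1}$, so

$$
U^{N-1}\mid q_{N-1},\qquad V^{N-1}\mid q_0.
$$

Thus $U$ has degree at most one. The $(N-1)$-th powers of its highest and lowest nonzero coefficients have modulus at most $2m$, so these coefficients are units. If $U$ had two terms, $q_{N-1}$ would be a constant multiple of $U^{N-1}$ and would have a coefficient of modulus at least $N-1>2m$. Hence $U$ is a monomial with a unit coefficient, and the same holds for $V$.

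It follows that $q_1/q_0=i^az^b$ for an integer $a$ and some $b\in\{0,\pm1\}$. By (21),

$$
\omega=i^a(\omega')^b+O(\delta).
$$

The case $b=0$ contradicts the genericity of $\theta$. Hence $\theta\equiv\pm\theta'+O(\delta)$ modulo $1/4$. Both angles lie in $[0,1/8]$, so $|\theta-\theta'|=O(\delta)\le e^{-N}$. Together with Lemma 3, this proves the theorem. ∎
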